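# A Short Proof of Counterfactual Identifiability for Bijective Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Nasr-Esfahany, Alizadeh and Shah that a discrete instrument identifies the counterfactuals of a monotone bijective mechanism. One linear identity shows that two candidate models agree at a quantile exactly when a continuous determinant is nonzero. The set where they agree is therefore both closed and open. The original proof tacitly uses the variability condition at an endpoint of the noise range. We cover that setting in full, and show by example that the statement is false with no condition at the ends. We also give a short proof of the companion backdoor theorem.

## 1. Introduction

*Nature makes no leaps. (Carl Linnaeus, 1751)*

A counterfactual asks what would have happened to a particular unit under a treatment it did not receive. If the outcome is an invertible function of the unit's noise, a causal model answers this by recovering the noise and reusing it. Two such models can fit the same data and still disagree, because they match outcomes across treatments differently.

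Nasr-Esfahany et al. (2023), henceforth NAS, exclude this disagreement in three settings: no confounding, an instrumental variable (IV), and a backdoor variable. The first was essentially known. The IV theorem has by far the longest proof, and it is our main subject. That proof derives a system of differential equations and follows it along a fine grid, using induction, second-order Taylor estimates and a perturbation argument.

In this paper, we subtract two probabilities instead. Let $\delta(t)$ be the discrepancy between two models at quantile $t$. The subtraction gives $A(t)\delta(t)=0$, where $A$ is continuous and equals the invertible variability matrix wherever $\delta$ vanishes. Hence

$$\{t:\delta(t)=0\}=\{t:\det A(t)\neq0\}.$$

The left side is closed and the right side is open. The argument needs no derivative, error estimate or inversion theorem.

We fix conventions (§4), state the three theorems with their original numbers (§5), and prove them without using any lemma of NAS (Appendix A). One qualification is necessary. The printed IV theorem does not specify the range of the noise, while its proof uses the variability matrix at an endpoint of that range. Read on the whole real line with no condition at either end, the statement is false (§A.3.1). We prove it under the endpoint condition that NAS use, and without that condition for binary treatments.

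## 2. Preliminaries

**Notation:** Capital letters denote random variables and lowercase letters their values. $P$ denotes a probability or a density, and $J$ a Jacobian matrix.

**Models and Counterfactuals:** A model specifies a mechanism $V=f(X,U)$ and the joint law of the parents $X$, the unobserved noise $U$, and any observed auxiliary variable. A counterfactual changes $X$ and holds $U$ fixed (Pearl, 2009, Ch. 7).

**Identifiability:** Counterfactuals are identifiable in a class of models if members with the same observed distribution give the same counterfactuals.

## 3. Related Work

**Bijective Causal Models:** The three theorems, the reduction to uniform noise, and the idea of starting at an extreme quantile are taken from NAS. For the unconfounded case, see also Matzkin (2003) and Lu et al. (2020). Ribeiro et al. (2025, Lemma B.14) restate the scalar IV result and refer to NAS for its proof.

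**Quantile Models with Instruments:** Our starting point is the moment equation of Chernozhukov and Hansen (2005, 2013). For discrete treatments, they obtain uniqueness one quantile at a time from global univalence theorems, under conditions on a whole region of candidates. For general treatments, they average densities along segments and assume a completeness condition on the averages. We use the same classical averaging device, but deduce that our averaged matrix is invertible. For binary treatments, see also Vuong and Xu (2017).

The closest earlier argument, and the simplest we know, is that of Feng (2020, Lemma 3.1). He considers a continuously differentiable system, strictly increasing in each unknown and indexed by a compact interval. If its Jacobian has full rank along a continuous increasing solution path, that path is the only increasing one through any of its points. The principle that full rank along the path yields global identification is thus already his. His argument uses local invertibility of the nonlinear system and then excludes jumps. In contrast, we never invert a nonlinear map: the agreement set is open because it is where a determinant is nonzero. His lemma also handles discontinuous competitors, which do not arise here.

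**Auxiliary Variables:** Our backdoor proof uses the fact that a Jacobian factor is the same for all values of an auxiliary variable. This is a standard observation in nonlinear ICA (Hyvärinen et al., 2019). Braun et al. (2026) adapt the backdoor theorem to discrete treatments, assuming continuously differentiable densities and one list of auxiliary values that works at every point. We treat the original continuous case, where the list may vary.

## 4. Problem Formulation

**Bijective Generation Mechanism (BGM):** Let $\mathcal U$ be the range of the noise. A mechanism is a BGM if each $f(x,\cdot)$ is a bijection from $\mathcal U$ onto the outcomes possible under $x$. Given the evidence $(x,v)$, its counterfactual under $x'$ is

$$f\big(x',f^{-1}(x,v)\big).\tag{1}$$

Relabeling the noise by a bijection does not change (1). For a second model $(\hat f,\hat U)$ with the same outcome ranges, put

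$$g_x(\hat u)=f^{-1}\big(x,\hat f(x,\hat u)\big).\tag{2}$$

If $g_x$ does not depend on $x$, the mechanisms differ by a relabeling. We then call them *equivalent*, and their counterfactuals agree.

**Conventions:** We make explicit the following, which the proofs of NAS use.

- A monotone mechanism has the same direction for every $x$. Replacing $U$ by $-U$, we may take it to be increasing.
- In §5.1 and §5.3, the data specify the conditional law of $V$ for every $x$, respectively its conditional density for every $(x,z)$ (overlap).
- In §5.2, $\mathcal U$ is an interval, bounded or not. The conditions and the change-of-variables formula hold at every point of $\mathcal U$, including any endpoint it contains.
- In §5.3, $x$ ranges over a connected open set, $\mathcal U\subseteq\mathbb R^d$ is open, each $f(x,\cdot)$ is a diffeomorphism, and each $P(u\mid z)$ is differentiable in $u$. The maps $f$ and $f^{-1}$ are jointly continuous. This last assumption serves only to make (2) continuous in $x$; NAS differentiate (2) in $x$.

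## 5. Identifiability

The outcome is scalar in §5.1 and §5.2, and lies in $\mathbb R^d$ in §5.3. Appendix A contains the proofs.

### 5.1. The Markovian Case

**Theorem 5.1.** *The law of $(X,V)$ determines the counterfactuals of a BGM, almost surely, under these conditions:*

1. *(Markovian) $U$ is independent of $X$.*
2. *(Monotonicity) Each $f(x,\cdot)$ is strictly monotone.*

We include the standard quantile proof so that all three settings are covered.

### 5.2. Instrumental Variable (IV)

Let $X$ take the values $x_1,\dots,x_n$. Let the instrument $I$ take each of the values $i_1,\dots,i_n$ with positive probability. Define the $n\times n$ variability matrix by

$$M_{j\ell}(u)=P(X=x_\ell\mid U=u,\ I=i_j).$$

**Theorem 5.2.** *Suppose that a BGM satisfies these conditions:*

1. *(IV) $U$ is independent of $I$.*
2. *(Monotonicity) Each $f(x,\cdot)$ and its inverse are strictly monotone and twice differentiable.*
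3. *(Regularity) Each observed density $P(i,x,\cdot)$ is differentiable.*
4. *(Positivity) $P_{U,X}(u,x)>0$ for all $u\in\mathcal U$ and all $x$.*
5. *(Variability) $|\det M(u)|\ge c>0$ for all $u\in\mathcal U$.*

*Then the law of $(I,X,V)$ determines its counterfactuals, among all BGMs satisfying conditions 1–4, in each of the following cases:*

- *(a) $\mathcal U$ contains one of its endpoints or, more generally, $M(u)$ converges at one end of $\mathcal U$, finite or infinite.*
- *(b) $n=2$.*

Conditions 1–5 are those printed by NAS. Their proof (Appendix B.2.2) evaluates $M$ at quantile $0$ and perturbs it continuously from there, so it takes place in case (a). Proposition A.3 shows that conditions 1–5 alone are insufficient when $\mathcal U=\mathbb R$ and $n=3$.

We use the differentiability in conditions 2 and 3 only to obtain continuity. The competing model need not satisfy variability or any endpoint condition.

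### 5.3. The Backdoor Criterion (BC)

**Theorem 5.3.** *The law of $(Z,X,V)$ determines the counterfactuals of a BGM under these conditions:*

1. *(BC) $U$ is independent of $X$ given $Z$.*
2. *(Variability) For each $u$, there are $z_1,\dots,z_{d+1}$ for which the following matrix is invertible:*

$$M(u)=\begin{bmatrix}P(u\mid z_1)&\nabla_uP(u\mid z_1)\\ \vdots&\vdots\\ P(u\mid z_{d+1})&\nabla_uP(u\mid z_{d+1})\end{bmatrix}.$$

NAS also assume that the absolute Jacobian determinants of $f(x,\cdot)$ and its inverse are differentiable in $x$. We do not need this assumption.

## 6. Concluding Remarks

We reduced IV identifiability to one linear identity and the connectedness of an interval. The same identity explains the endpoint condition. Two models satisfying conditions 1–5 agree at every interior quantile or at none, and convergence of $M$ at one end excludes the second possibility. It would be useful to characterize the oscillating tails for which identifiability survives.

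## A. Proofs

### A.1. Counterfactual Equivalence Lemmas

In both lemmas, $(f,U)$ and $(\hat f,\hat U)$ have the same observed distribution and the same outcome ranges, and $M$ belongs to the first model.

#### A.1.1. Instrumental Variable (IV)

**Lemma A.1.** *Suppose that:*

1. *(IV) $U$ and $\hat U$ are uniform on $(0,1)$, and each is independent of $I$.*
2. *(Monotonicity) All $f(x,\cdot)$ and $\hat f(x,\cdot)$ are continuous and strictly increasing.*
3. *(Variability) $M$ is continuous and invertible on $(0,1)$.*

*For $t\in(0,1)$, set*

$$\delta_\ell(t)=g_{x_\ell}(t)-t,\qquad A_{j\ell}(t)=\int_0^1M_{j\ell}\big(t+\theta\,\delta_\ell(t)\big)\,d\theta.$$

*If $A(t)$ is invertible for some $t$, then every $g_x$ is the identity.*

*Proof.* The observable event $\{V\le\hat f(X,t)\}$ is $\{\hat U\le t\}$ in the second model and $\{U\le g_X(t)\}$ in the first. Therefore

$$P\big(U\le g_X(t)\mid I=i_j\big)=t=P(U\le t\mid I=i_j).$$

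Subtract, and split according to the value of $X$:

$$0=\sum_{\ell=1}^n\int_t^{t+\delta_\ell(t)}M_{j\ell}(u)\,du=\sum_{\ell=1}^nA_{j\ell}(t)\,\delta_\ell(t).$$

So $\delta(t)=0$ whenever $A(t)$ is invertible. Conversely, if $\delta(t)=0$, then $A(t)=M(t)$ is invertible. Thus

$$\{t:\delta(t)=0\}=\{t:\det A(t)\ne0\}.$$

Since $\delta$ and $A$ are continuous, this set is closed and open in $(0,1)$. It is nonempty, so it is all of $(0,1)$. ∎

#### A.1.2. Backdoor Criterion (BC)

**Lemma A.2.** *If both models satisfy condition 1 of Theorem 5.3 and the first satisfies condition 2, then they are equivalent.*

*Proof.* Fix $\hat u$ and consider the continuous map $\gamma(x)=g_x(\hat u)$. Conditional independence and a change of variables give

$$P_{\hat U\mid Z}(\hat u\mid z)=P_{U\mid Z}\big(\gamma(x)\mid z\big)\,\big|\det J_{g_x}(\hat u)\big|.\tag{3}$$

Fix $x_0$ and put $u_0=\gamma(x_0)$. Take the values $z_1,\dots,z_{d+1}$ supplied by variability at $u_0$, and let $p(u)$ be the column vector with entries $P_{U\mid Z}(u\mid z_j)$. In (3), the left side does not involve $x$, and the last factor is positive and does not involve $z$. Hence $p(\gamma(x))$ is always a multiple of $p(u_0)$.

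Let $L$ consist of the last $d$ rows of the inverse of $M(u_0)=[\,p(u_0)\ \ J_p(u_0)\,]$. Then $Lp(u_0)=0$ and $LJ_p(u_0)$ is the identity. With $h=\gamma(x)-u_0$, we get

$$0=Lp(u_0+h)=h+o(|h|).$$

This forces $h=0$ for $x$ near $x_0$. So $\gamma$ is locally constant on a connected set, and is constant. ∎

### A.2. Theorem 5.1

*Proof.* Take $f$ increasing. Let $F_x$ be the distribution function of $V$ given $X=x$, and $Q_x$ its quantile function. By independence, $F_x$ is the distribution function of $f(x,U)$. By strict monotonicity, $F_x(f(x,u))=P(U\le u)$ for every $x$.

Any real random variable $Y$ with distribution function $F$ and quantile function $Q$ satisfies $Q(F(Y))=Y$ almost surely, even if it has atoms. Taking $Y=f(x',U)$ gives

$$f(x',U)=Q_{x'}\big(F_X(V)\big)\quad\text{almost surely}.$$

The right side depends only on the evidence and the observed law. ∎

### A.3. Theorem 5.2

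*Proof.* We first put both models in the form required by Lemma A.1. Take the mechanisms increasing. The density

$$P_{I,X,U}(i,x,u)=P\big(i,x,f(x,u)\big)\,\partial_uf(x,u)$$

is continuous in $u$ by conditions 2 and 3, and $P_U>0$ by condition 4. Hence

$$M_{j\ell}(u)=\frac{P_{I,X,U}(i_j,x_\ell,u)}{P(I=i_j)\,P_U(u)}$$

is continuous on $\mathcal U$. In particular, it converges at any endpoint that $\mathcal U$ contains.

The distribution function of each noise maps the interior of its range homeomorphically onto $(0,1)$. Relabel each noise by this map, so that both are uniform. By positivity, $f(x,\cdot)$ and $\hat f(x,\cdot)$ now map $(0,1)$ onto the same interval, the interior of the support of $V$ given $X=x$. Thus each $g_x$ is an increasing homeomorphism of $(0,1)$. It remains to find one invertible $A(t)$.

*Case (a).* Let $t$ tend to the end at which $M$ has a limit $M_*$. Every $g_x(t)$ tends to the same end, so $A(t)\to M_*$. Since $|\det M_*|\ge c$, the matrix $A(t)$ is invertible near that end.

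*Case (b).* The rows of $M$ sum to one, so $\det M=M_{11}-M_{21}=M_{22}-M_{12}$. This continuous function has constant sign, which we make positive by ordering the rows. Averaging within each column gives $A_{11}>A_{21}\ge0$ and $A_{22}>A_{12}\ge0$. Hence $\det A>0$.

By Lemma A.1, the models give the same counterfactuals (1) for interior evidence $v$. By continuity, they also agree at any endpoint where both are defined. ∎

#### A.3.1. Conditions 1–5 alone do not suffice on the real line

**Proposition A.3.** *For $n=3$ and $\mathcal U=\mathbb R$, there are two smooth BGMs that satisfy conditions 1–5 of Theorem 5.2, have the same law of $(I,X,V)$, and give different counterfactuals.*

*Proof.* Let $I$ be uniform on three values, and let $\rho(u)=e^u/(1+e^u)^2$ be the logistic density. Since $|(\log\rho)'|\le1$, we have $e^{-1}\le\rho(u+1)/\rho(u)\le e$. Define

$$q(u)=\frac{\rho(u)}{12}\begin{bmatrix}2+\cos u\\2+\sin u\\2\end{bmatrix},\qquad r(u)=\rho(u)\begin{bmatrix}1\\1\\1\end{bmatrix}-q(u)-q(u+1).$$

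The entries of $q$ are positive. So are those of $r$, which are at least $\rho(u)\big(1-\tfrac{1+e}{4}\big)$.

The table defines the two models. The $j$-th entry of each vector is the joint density of the noise value $u$ and the indicated treatment, given $I=i_j$.

| | $x_1$ | $x_2$ | $x_3$ |
|---|---|---|---|
| First model: density | $q(u)$ | $q(u+1)$ | $r(u)$ |
| First model: $f(x,u)$ | $u$ | $u$ | $u$ |
| Second model: density | $q(u+1)$ | $q(u)$ | $r(u)$ |
| Second model: $\hat f(x,u)$ | $u+1$ | $u-1$ | $u$ |

In each model the three densities sum to $\rho(u)$ for every $j$, so the noise is logistic and independent of $I$. Conditions 2–4 are immediate. In both models, the observed densities at $V=v$ for the three treatments are $q(v)$, $q(v+1)$ and $r(v)$. The observed laws therefore coincide.

The two variability matrices differ by an exchange of columns. For the first, column operations give

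$$\det M(u)=\frac{\rho(u+1)}{144\,\rho(u)}\det\begin{bmatrix}\cos u&\cos(u+1)&1\\ \sin u&\sin(u+1)&1\\0&0&1\end{bmatrix}=\frac{\rho(u+1)\sin1}{144\,\rho(u)}\ge\frac{\sin1}{144e}.$$

So both satisfy condition 5. Yet for the evidence $(x_3,v)$, the counterfactual under $x_1$ is $v$ in the first model and $v+1$ in the second. ∎

### A.4. Theorem 5.3

*Proof.* Consider two models that satisfy the conditions and have the same observed distribution. The first column of an invertible variability matrix is nonzero. So in either model, the outcome range under $x$ is $\{v:P(v\mid x,z)>0\text{ for some }z\}$. The ranges agree, and Lemma A.2 shows that the models are equivalent. ∎
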